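# Neural integrator - a bilateral sandpile and a rank bound on robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

**We ask how far changes in wiring can improve the sandpile model of the neural integrator. Every synaptic weight may be wrong by a fraction $\varepsilon$, and every current by a small offset $\eta$. We count the independent feedback channels $r$, a number within a factor of two of the rank of the matrix of synaptic strengths. The original model has $r=1$. For every $r$ we construct, in the limit of many neurons with bounded hysteresis widths, a bilateral network that reproduces the original dynamics exactly when tuned. The effect of weight errors on its required threshold for integration and on its drift is of order $\varepsilon/r$ instead of $\varepsilon$. We then prove a converse. Any network that has a line of fixations with monotone tuning curves, and whose neurons relax within a time $\tau_h$, is carried along the whole line by the worst mistuning in a time of order $r\tau_h/\varepsilon$, up to a logarithm. As $\eta\to0$ and then $\varepsilon\to0$, the bound is attained, including the logarithm and the leading constant. A similar bound limits the slowest reliable movement of push-pull networks whose neurons have perfect memory.**

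## Introduction

The oculomotor integrator turns a velocity command into persistent activity that encodes eye position. In a linear feedback model, a relative error $\varepsilon$ in the feedback limits the memory to about $\tau_s/\varepsilon$, where $\tau_s$ is the synaptic time constant [1, 2]. Hysteretic neurons or dendrites can stop this drift [3, 4]. The price is that weak commands are ignored, a trade-off examined in Ref. [5].

Nikitchenko and Koulakov [6] solved a model of this kind with all-to-all connections and a distribution of hysteresis widths. Their sandpile model explains the reversed hysteresis recorded in goldfish [7]. It also makes two statements about performance. If the neurons have perfect memory, the threshold for integration is the mean half-width of hysteresis $\overline\Delta$. If they switch spontaneously on a time scale $\tau_h$, the leak time is of order $\tau_h/\varepsilon$. The authors suggested that narrow loops and width-dependent switching rates could help with weak inputs. They left these rates, and other network topologies, for further study.

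Several other topologies have been considered. They include lateral inhibition [8], mirror populations with translation-invariant weights [9], and bilateral circuits in which the two sides interact only above high thresholds [10, 11]. The bilateral architecture used below comes from this work. Simulations of trained networks also indicate that high-rank connectivity improves the precision of integration [12]. We know of no earlier bound that relates rank to the tolerance of mistuning for arbitrary nonlinear neurons.

We obtain three results. First, we rewire the sandpile with $r$ feedback channels so that its tuned dynamics is unchanged. The contribution of weight errors to the required threshold and to the drift then falls as $1/r$ (Sections 1 and 2). Second, we bound the improvement that any network with $r$ channels can offer, whatever its widths and transition rates (Section 3). The bound on the leak assumes monotone tuning curves and relaxation times of at most $\tau_h$. The bound for neurons with perfect memory assumes excitation within each side and inhibition between the sides. Finally, we show that the bound on the leak is asymptotically exact (Section 4). The longest time for which such a network can resist being carried across its range is

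$$t_{\rm cross}=\bigl(1+O(\varepsilon)\bigr)\,\frac{r\,\tau_h}{\varepsilon}\,\ln\frac{\Gamma}{\eta}. \qquad (1)$$

Here $\Gamma$ is the largest total synaptic weight onto one neuron, and $\eta/\Gamma\to0$ with the other parameters fixed.

## Model

Time is counted in synaptic delays $\tau_s$. Neuron $i$ has a mean activation $h_i\in[0,1]$ that obeys

$$I_i(t)=\sum_jW_{ij}h_j(t)+c_i(t),\qquad h_i(t+1)=\Phi_i\bigl(h_i(t),I_i(t)\bigr), \qquad (2)$$

$$\Phi_i(h,I)=(1-h)\,p_i(I)+h\,\bigl(1-q_i(I)\bigr). \qquad (3)$$

The term $c_i$ contains the tonic and external currents. The switching probabilities $p_i$ and $q_i$ are nonnegative, $p_i$ is nondecreasing, $q_i$ is nonincreasing, and $g_i=p_i+q_i\le1$. Hence $\Phi_i$ is nondecreasing in both arguments. Where $g_i>0$, the activation moves a fraction $g_i$ of the way to $p_i/g_i$ at each step. This is the discrete-time form of the kinetic equation of Ref. [6], with arbitrary rates.

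A neuron has *perfect memory* if $g_i$ takes only the values 0 and 1. It *relaxes within* $\tau_h$ if $g_i\ge\gamma=\tau_s/\tau_h$ at all currents. The network may be finite or a continuum. In a continuum, sums stand for integrals and sets of measure zero are ignored. We assume that $\Gamma=\sup_i\sum_j|W_{ij}|$ is finite.

Each neuron is assigned to the right side ($\sigma_i=1$) or the left side ($\sigma_i=-1$). The network is *push-pull* if $\sigma_i\sigma_jW_{ij}\ge0$. Purely excitatory networks are included. Let $V_\pm$ be the space of all patterns $i\mapsto\sum_{\sigma_j=\pm1}|W_{ij}|x_j$ with bounded $x$. The number of *channels* is

$$r=\dim V_++\dim V_- .$$

It lies between the rank of the matrix $|W_{ij}|$ and twice that rank. For push-pull networks, and under Dale's law, this matrix has the same rank as $W$.

Fix $0<\varepsilon<1$ and $\eta>0$. A *mistuning* multiplies each weight by a factor in $[1-\varepsilon,1+\varepsilon]$ and adds to each current an offset in $[-\eta,\eta]$. The errors may differ between synapses and may change with time.

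It is convenient to measure everything toward the right. Put $y_i=h_i$ on the right and $y_i=1-h_i$ on the left, and call $J_i=\sigma_iI_i$ the *drive*. Then $y_i$ obeys a rule of the form (3) with input $J_i$, where on the left the probabilities are $q_i(-J)$ and $p_i(-J)$. We keep the symbol $\Phi_i$ for this rule. Inequalities between states are meant neuron by neuron. Define

$$P_i(y)=\sum_{\sigma_j=1}|W_{ij}|\,y_j,\qquad Q_i(y)=\sum_{\sigma_j=-1}|W_{ij}|\,(1-y_j).$$

The *load* $L_i=P_i+Q_i$ is the total synaptic input, counted without signs. A mistuning can change $J_i$ by any amount of size at most $\varepsilon L_i+\eta$, independently for each $i$.

In a push-pull network the tuned drive is $J_i=P_i-Q_i+\sigma_ic_i$, and the largest mistuned drive is

$$J_i^{\varepsilon}=(1+\varepsilon)P_i-(1-\varepsilon)Q_i+\sigma_ic_i+\eta . \qquad (4)$$

Both are nondecreasing in $y$. The drive (4) is produced by one static mistuning, which we call the *imbalance*. It multiplies the outputs of the right side by $1+\varepsilon$, multiplies those of the left side by $1-\varepsilon$, and adds the offsets $\sigma_i\eta$. Induction on $t$ gives a version of the no-passing rule [13]. Under any mistuning of a push-pull network,

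$$y(0)\le Y(0)\ \text{ and }\ \Phi\bigl(Y(t),J^\varepsilon(Y(t))\bigr)\le Y(t+1)\ \text{ for all }t\quad\Longrightarrow\quad y(t)\le Y(t). \qquad (5)$$

## Results

## 1. A bilateral sandpile

### 1.1 The case of perfect tuning

We label neurons by a position $\theta\in[0,R]$ and a half-width $\Delta\in[0,D]$. Their density is $d\theta\,d\mu(\Delta)$, where $\mu$ is any probability distribution, with mean $\overline\Delta$. Currents are measured from the center of the hysteresis loop. A neuron switches ON if $I>\Delta$ and OFF if $I<-\Delta$. For $|I|\le\Delta$ we take either $p=q=0$ (perfect memory) or $p=q=\gamma/2$ (spontaneous transitions).

In these units the tuned network of Ref. [6] is

$$I(\theta)=E-\theta+u,\qquad E=\int h, \qquad (6)$$

where $E$ is the eye position and $u$ is the command. A neuron near its threshold compares two large numbers, $E$ and $\theta$. A feedback error therefore acts as a false command $\varepsilon E$, and stable fixation over the whole range calls for a threshold of order $\varepsilon R$.

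The same current can be delivered without this cancellation. We put one copy of the population on each side, with activations $h^+$ and $h^-$. Mark the *cut points* $0,\,2R/r,\,4R/r,\dots$ in $[0,R]$. Let $\kappa=\kappa(\theta)$ be the cut point nearest to $\theta$, so that $d(\theta)=|\theta-\kappa(\theta)|\le R/r$. The currents are

$$I^+(\theta)=\int_{\theta'>\kappa}h^+-\int_{\theta'<\kappa}h^-+(\kappa-\theta)+u,\qquad I^-(\theta)=-I^+(\theta). \qquad (7)$$

This network is push-pull, and $\Gamma=R$. Each cut point below $R$ contributes one dimension to $V_+$, and each cut point above 0 contributes one to $V_-$. The total is $r$, whether $r$ is even or odd. For $r=1$ we recover (6), together with a passive mirror image. We also allow $r=\infty$, which means $\kappa(\theta)=\theta$.

The eye position is $E=\frac12\int(y^++y^-)$. Call a state *paired* if $y^+=y^-$, that is, if $h^-=1-h^+$. In a paired state $\int_{\theta'<\kappa}h^-=\kappa-\int_{\theta'<\kappa}h^+$, so both neurons at $(\theta,\Delta)$ receive the drive $E-\theta+u$. They obey the same rule, because $q(I)=p(-I)$. The state therefore stays paired, and we obtain the following.

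**Theorem 1.** *For every $r$, every paired initial state and every command $u(t)$, the right side of the tuned network (7) follows exactly the trajectory of the all-to-all network (6) with the same neurons.*

In particular, the rewiring preserves the rate of integration, the threshold $\overline\Delta$, the recoil after a saccade and the reversal of hysteresis.

### 1.2 Mistuned network

The two networks differ in their loads. Let $\chi_X$ be the paired state that equals 1 for $\theta<X$ and 0 otherwise, and let $\|\cdot\|$ be the $L^1$ norm on one side. In a paired state $Y$, a neuron at $\theta$ has the load

$$L(\theta)=\|Y-\chi_{\kappa(\theta)}\|\le\|Y-\chi_\theta\|+d(\theta). \qquad (8)$$

Thus almost all of its presynaptic partners are silent when the front of activity passes it. By (4),

$$J^\varepsilon(\theta)\le E(Y)-\theta+u+\varepsilon\|Y-\chi_\theta\|+\varepsilon d(\theta)+\eta . \qquad (9)$$

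The last two terms add up to at most

$$\beta=\varepsilon R/r+\eta . \qquad (10)$$

A mistuned network need not stay paired. We say that a state is *confined to* $[a,b]$ if $\chi_a\le y\le\chi_b$, which implies $a\le E\le b$. An endpoint that falls outside $[0,R]$ is always replaced by the nearer of 0 and $R$. We derive only the bounds on upper endpoints. The lower ones follow from the reflection $\theta\to R-\theta$, $y\to1-y$, $u\to-u$ with the sides exchanged, which preserves the condition $d\le R/r$.

Consider first one step with an arbitrary command $u$. Put

$$\rho(u)=\frac{\varepsilon|u|+\beta+D}{1-\varepsilon}.$$

Let $y\le\chi_b$, and take a neuron at $\theta=b+u+x$ with $x>\rho(u)$. By (9) with $Y=\chi_b$, its drive is at most $-x+\varepsilon(|u|+x)+\beta<-D$. Its next value of $y$ is 0, whatever its history.

Consider next a fixation, $u=0$, with perfect memory and $y(0)\le\chi_b$. We want to show that $y(t)\le\chi_{b+D}$, so we may assume that $X=b+D\le R$. Let $Y$ be the paired state that equals 1 where $\theta+\Delta<X$ and 0 elsewhere. This is the wave of activation of Ref. [6]. It satisfies $\chi_b\le Y\le\chi_X$ and $E(Y)=X-\overline\Delta$.

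A neuron with $Y=0$ has $\theta=X-\Delta+x$ for some $x\ge0$. For this neuron,

$$\|Y-\chi_\theta\|=\int|\Delta-\Delta'-x|\,d\mu(\Delta')\le D+x ,$$

so by (9) its drive is at most $\Delta-\overline\Delta+\varepsilon D+\beta$. If $\overline\Delta\ge\beta+\varepsilon D$, it cannot switch. Rule (5) then applies with $Y(t)=Y$ for all $t$. We have proved:

**Theorem 2.** *Let the network (7) be confined to $[a,b]$. The following hold under every mistuning.*

*(i) After one step with command $u$, it is confined to $[a+u-\rho(u),\ b+u+\rho(u)]$.*

*(ii) If the neurons have perfect memory and*

$$\overline\Delta\ge\beta+\varepsilon D, \qquad (11)$$

*then it stays confined to $[a-D,\ b+D]$ for as long as $u=0$.*

For example, let $\varepsilon\le1/4$ and let the half-widths be uniform on $[0,4\beta]$. Condition (11) holds, and the threshold for integration is

$$\overline\Delta=2\,(\varepsilon R/r+\eta). \qquad (12)$$

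Also $\rho(u)\le u/2$ for $u\ge40\beta$. Starting from $y=0$, every constant command of this size gives $\min(R,ut/2)\le E(t)\le3ut/2$. For $r=\infty$ the threshold is $2\eta$, even if every weight is wrong by 25%. The term $\eta$ cannot be removed by rewiring, since the offsets $\sigma_i\eta$ are identical to a command $u=\eta$.

The continuum is not essential for Theorem 2, or for Theorem 3 below. Take $\mu$ with finite support, and divide the $\theta$-axis into equal bins whose length divides $R/r$. Replacing $\theta$ by the center of its bin gives a finite network and increases $\eta$ by half a bin.

## 2. Spontaneous transitions

We now take $p=q=\gamma/2$ in the bistable range, with $u=0$ and $\varepsilon\le1/2$. For $D\le X\le R-D$, the equilibrium activation at the drive $X-\theta$ has $E=X$. The tuned network thus has a continuous line of fixations, along which a mistuned network can drift.

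To bound the drift we use a moving wave in (5). A wave with speed $\gamma\lambda$ leaves behind neurons that have not yet relaxed. As a result, the eye position lags behind the center of the wave by at least

$$F(\lambda)=\frac\lambda2\int\bigl(1-e^{-2\Delta/\lambda}\bigr)\,d\mu(\Delta). \qquad (13)$$

This is the lag computed in Ref. [6] for exponentially distributed widths. If it exceeds the error in the drive, the network cannot overtake the wave. The calculation is given in Appendix A and yields:

**Theorem 3.** *Let $\varepsilon\le1/2$, and let $\lambda>0$ satisfy $F(\lambda)\ge\beta+\varepsilon(D+2\overline\Delta)$. Suppose the network (7) with spontaneous transitions is confined to $[a,b]$ and receives no command. Under every mistuning, $t$ steps later it is confined to*

$$[\,a-2D-\gamma\lambda t,\ \ b+2D+\gamma\lambda t\,].$$

For example, let $\varepsilon\le0.1$ and let the half-widths be uniform on $[0,D]$ with $D=12\beta$. Then $F(D)=D(1+e^{-2})/4>D/12+D/5$, so $\lambda=D$ is allowed. In physical units, the confining interval spreads at the speed

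$$\frac{12}{\tau_h}\Bigl(\frac{\varepsilon R}{r}+\eta\Bigr). \qquad (14)$$

If $\eta\le\varepsilon R/r$, the range divided by this speed is at least $r\tau_h/(24\varepsilon)$. The leak time $\tau_h/\varepsilon$ has gained a factor of order $r$.

## 3. Networks of arbitrary topology

### 3.1 Counting distinguishable positions

We now ask whether another network with $r$ channels could do much better. Two states cannot be told apart if a mistuning turns the currents of one into the currents of the other. We will see that a monotone path contains only about $r/\varepsilon$ states that can be told apart, up to a logarithm.

Take any network (2)-(3) with finite $r$. A *monotone path* is a nondecreasing family of states $z(s)$, $0\le s\le K$, along which every $P_i$ and $Q_i$ is continuous. In a finite network it is enough for $z(s)$ to be continuous. Put

$$A_i=P_i+\frac{\eta}{2\varepsilon},\qquad B_i=Q_i+\frac{\eta}{2\varepsilon}.$$

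Then $A_i$ is nondecreasing in the state, $B_i$ is nonincreasing, and a mistuning can change $J_i$ by up to $\varepsilon(A_i+B_i)$. For $0<\gamma\le1$ define

$$T=r\,\frac{\ln(1+2\varepsilon\Gamma/\eta)}{\ln(1+\gamma\varepsilon)},\qquad t_0=\lfloor T\rfloor+1 . \qquad (15)$$

The following statement is proved in Appendix B.

**Lemma.** *Every monotone path contains states $z(0)=z_0\le z_1\le\cdots$, with $z_t=z(K)$ for $t\ge t_0$, that have the following property. If $w_0=z_0$ and $w_{t+1}=(1-\gamma)w_t+\gamma z_t$, then for all $i$ and $t$*

$$A_i(z_t)\le(1+\varepsilon)A_i(w_t),\qquad B_i(z_t)\ge(1-\varepsilon)B_i(w_t). \qquad (16)$$

Thus a target can run along the whole path in $t_0$ steps and remain indistinguishable from a state that follows it at the rate $\gamma$. The definition of $w_t$ also gives

$$z(0)\le w_t\le z_t,\qquad w_{t_0+n}\ge z(K)-(1-\gamma)^n\quad(n\ge1). \qquad (17)$$

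### 3.2 The leak

A *line of fixations* is a monotone path of stationary states of the tuned network, all with the same constant $c_i$. The neurons with rising tuning curves form the right side, and those with falling curves form the left side. In this subsection the weights may have any signs. We assume that all neurons relax within $\tau_h$.

We build a mistuning under which the trajectory starting at $y(0)=z(0)$ satisfies $w_t\le y(t)\le z_t$. Suppose this holds at time $t$, and write $y=y(t)$. By monotonicity of $A_i$ and $B_i$, (16) remains true with $y$ in place of $w_t$. Hence

$$|J_i(z_t)-J_i(y)|\le A_i(z_t)-A_i(y)+B_i(y)-B_i(z_t)\le\varepsilon\bigl(A_i(y)+B_i(y)\bigr).$$

So some mistuning gives every neuron exactly the drive $J_i(z_t)$. Because $z_t$ is stationary, each neuron then moves a fraction $g_i\in[\gamma,1]$ of the way to its value in $z_t$. It follows that $w_{t+1}\le y(t+1)\le z_t\le z_{t+1}$, which completes the induction. Combining this with (17), and with (5) in the push-pull case, we obtain:

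**Theorem 4.** *Let a network with $r$ channels have a line of fixations from $z(0)$ to $z(K)$, and let its neurons relax within $\tau_h$. There is a mistuning under which the network, started at $z(0)$ and given no command, satisfies*

$$y(t_0+n)\ge z(K)-(1-\gamma)^n\qquad(n\ge1). \qquad (18)$$

*This mistuning may depend on time. If the network is push-pull, the static imbalance suffices.*

In physical units, $T\tau_s\approx(r\tau_h/\varepsilon)\ln(1+2\varepsilon\Gamma/\eta)$. For the all-to-all network, $r=1$ and the imbalance is a feedback gain $1+\varepsilon$ with an offset $\eta$. As long as the line of fixations is kept, no choice of widths or of rates above $1/\tau_h$ improves the crossing time $\tau_h/\varepsilon$ by more than this logarithm.

### 3.3 The slowest reliable movement

Neurons with perfect memory need not leak. For them the same count limits how slowly the integrator can be moved. We assume that the network is push-pull and that each $g_i$ takes values in $\{0\}\cup[\gamma,1]$. Perfect memory is the case $\gamma=1$.

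Let $z(0),z(1),\dots$ be a trajectory of the tuned network under a constant input, with $z(0)\le z(1)$. This condition is automatic if $z(0)=0$. Since the dynamics preserves order, the trajectory and its drives are nondecreasing. We first check that

$$\Phi_i\bigl(x,J_i(z(k))\bigr)\ge(1-\gamma)x+\gamma z_i(k+1)\quad\text{for }z_i(0)\le x\le z_i(k+1). \qquad (19)$$

If $z_i(k+1)=z_i(0)$, both sides equal $z_i(0)$. Otherwise let $l\le k$ be the last step with $z_i(l+1)>z_i(l)$. At the drive $J_i(z(l))$ the rate $g_i$ is nonzero, hence at least $\gamma$, and the equilibrium value is at least $z_i(l+1)=z_i(k+1)$. So (19) holds at that drive, and therefore also at $J_i(z(k))\ge J_i(z(l))$.

Now fix any $K$, join $z(0),\dots,z(K)$ by straight segments, and apply the Lemma to this path. Let $y(t)$ be the trajectory under the imbalance, with the same input and initial state. Suppose that $y(t)\ge w_t$, and choose $k$ with $z(k)\le z_t\le z(k+1)$. Equation (4) can be written as $J^\varepsilon=(1+\varepsilon)A-(1-\varepsilon)B+\sigma c$, while $J=A-B+\sigma c$. By (16),

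$$J^\varepsilon(y(t))\ge J^\varepsilon(w_t)\ge J(z_t)\ge J(z(k)).$$

Applying (19) to $w_t$ gives $y(t+1)\ge w_{t+1}$. By induction and (17) we conclude:

**Theorem 5.** *Consider a push-pull network with $r$ channels and rates $g_i\in\{0\}\cup[\gamma,1]$. Let $z(k)$ be a tuned trajectory under a constant input, with $z(0)\le z(1)$. Under the imbalance, the trajectory with the same input and initial state satisfies (18) for every $K$. In particular, with perfect memory it reaches or passes, within $T+2$ steps, every state that the tuned trajectory ever reaches.*

The theorem allows arbitrary widths, thresholds and input gains, and any readout $E$ that is nondecreasing in $y$. With perfect memory, suppose that a constant command is meant to cover a distance $R$ from $y=0$ at a speed below $R/(T+2)$. Then either the tuned network never covers the distance, or the imbalanced network covers it too fast.

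Take $\varepsilon=0.1$, $\eta=10^{-3}\Gamma$ and $\tau_s=0.1$ s. Then $T<56r$, and a sweep that lasts at least a minute under the imbalance needs at least 11 channels.

For $\Gamma=R$ and $\eta=\varepsilon R/r$, the limiting speed is of order $\varepsilon R/[r\ln(1+2r)]$. The example in Section 1.2 follows all speeds above $80\varepsilon R/r$ to within 50%. It is therefore optimal up to a factor of order $\ln(1+2r)$.

## 4. The optimal crossing time

Let $\eta<\Gamma$. The *crossing time* of a line of fixations is the least $t$ for which some mistuning takes $y(0)=z(0)$ to $y(t)\ge z(K)-\eta/\Gamma$. By Theorem 4 it is at most $T+\gamma^{-1}\ln(\Gamma/\eta)+2$.

To approach this value we use the wiring (7) with slow neurons of zero width. Let $p(I)=\gamma$ for $I>0$, $p(0)=\gamma/2$, $p(I)=0$ for $I<0$, and $q(I)=p(-I)$. Then $g=\gamma$, and the states $\chi_X$, $0\le X\le R$, form a line of fixations. Assume $\varepsilon<1/2$ and $u=0$.

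Let $X(E)$ be the largest $\theta\in[E,R]$ with $(1-\varepsilon)(\theta-E)\le\varepsilon d(\theta)+\eta$. It is nondecreasing in $E$. Define paired states by

$$Y(0)=0,\qquad Y(t+1)=(1-\gamma)Y(t)+\gamma\chi_{X_t},$$

where $E_t=E(Y(t))$ and $X_t=X(E_t)$. Then $E_{t+1}-E_t=\gamma(X_t-E_t)\ge0$, so $X_t$ is nondecreasing and $Y(t)\le\chi_{X_t}$.

For $\theta>X_t$ we have $\|Y(t)-\chi_\theta\|=\theta-E_t$. By (9) and the definition of $X_t$, the drive there is negative, so these neurons stay at 0. For the other neurons $\Phi\le(1-\gamma)Y(t)+\gamma$. Rule (5) now shows that the eye position is at most $E_t$ under every mistuning.

It remains to bound $E_t$. Since $d$ is 1-Lipschitz, every $\theta\in[E_t,X_t]$ satisfies $\varepsilon d(\theta)+\eta\ge(1-2\varepsilon)(X_t-E_t)$. Hence

$$\Psi(x)=\int_0^x\frac{d\theta}{\varepsilon d(\theta)+\eta}\qquad\text{obeys}\qquad\Psi(E_{t+1})-\Psi(E_t)\le\frac{\gamma}{1-2\varepsilon}.$$

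The range consists of $r$ intervals on which $d$ runs linearly between 0 and $R/r$. This gives $\Psi(R)=(r/\varepsilon)\ln[1+\varepsilon R/(r\eta)]$. As $\Gamma=R$, crossing requires $E_t\ge R-\eta$, and $\Psi(R-\eta)\ge\Psi(R)-1$. We arrive at:

**Theorem 6.** *Let $\varepsilon<1/2$ and $\eta<\Gamma$. Among networks with $r$ channels, total weight $\Gamma$, a line of fixations and neurons that relax within $\tau_h$, the supremum $t^*$ of the crossing time satisfies*

$$\frac{1-2\varepsilon}{\gamma}\left[\frac r\varepsilon\ln\Bigl(1+\frac{\varepsilon\Gamma}{r\eta}\Bigr)-1\right]\le t^*\le r\,\frac{\ln(1+2\varepsilon\Gamma/\eta)}{\ln(1+\gamma\varepsilon)}+\frac1\gamma\ln\frac\Gamma\eta+2 . \qquad (20)$$

Divide both bounds by $(r/\gamma\varepsilon)\ln(\Gamma/\eta)$ and let $\eta/\Gamma\to0$. Both limits are $1+O(\varepsilon)$, uniformly in $r$ and $\gamma$. This is equation (1), with $t_{\rm cross}=t^*\tau_s$.

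## 5. Experimental predictions

By Theorem 1, the firing patterns of a tuned integrator cannot distinguish the wiring (7) from all-to-all wiring. The synaptic inputs can. In the all-to-all model, the load of every neuron equals $E$. In (7), for a paired state confined to $[a,b]$, equation (8) shows that the load differs from $|E-\kappa|$ by at most $b-a$.

The sum of recurrent excitation and inhibition onto a cell should therefore be a V-shaped function of eye position. For large $r$, its minimum should lie near the recruitment threshold of that cell. The spacing between the distinct minima found in different cells would estimate $2R/r$.

## Discussion

We found that the threshold $\varepsilon R$ and the leak time $\tau_h/\varepsilon$ of the sandpile model are consequences of its single feedback channel. They can be improved without changing the tuned dynamics. A multiplicative error has no effect on a silent synapse, so it is enough for each neuron to listen to cells that are silent when it is about to switch. Neurons with different thresholds then need different presynaptic partners, and this raises the rank. Theorems 4 and 5 show that, up to a logarithm, the increase in rank is necessary.

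Mirror populations and recruitment-dependent weights appear in Refs. [9-11], and a traveling front was used for integration in Ref. [14]. What is added here is the exact equivalence to the sandpile, the guarantees under all mistunings, and the converse. Negative-derivative feedback [15] protects against changes that scale excitation and inhibition together, whereas our errors may affect them separately. The count in Appendix B is of the same type as the bounds on online leverage scores and sensitivities in numerical linear algebra [16-18], and the use of a volume as a potential comes from that literature.

Our treatment has several limitations. The bounds concern the worst mistuning, and independent random errors may be much less harmful. We followed mean activations, so fluctuations due to a finite number of neurons are not included. The construction assumes bounded widths, so the exponential distribution of Ref. [6] must be truncated. We treated $\tau_h$ as independent of the ratio $D/R$. This is appropriate if the ratio is lowered by strengthening the synapses while the cells stay the same. Finally, Theorem 4 does not cover bell-shaped tuning curves, and a logarithmic gap remains for the slowest reliable speed.

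## Conclusion

A bilateral rewiring with $r$ channels preserves the tuned sandpile integrator. It reduces the effect of weight errors on the required threshold and on the drift by a factor of order $r$. For lines of fixations with monotone tuning curves, the optimal crossing time is given by equation (1).

## Appendix A

Here we prove Theorem 3. Put $v=\gamma\lambda$ and $X_t=b+D+vt$. Define a paired state $Y(t)$ that equals 1 for $X_t-\theta>\Delta$, equals 0 for $X_t-\theta<-\Delta$, and otherwise equals

$$\tfrac12\Bigl[1-(1-\gamma)^{\lfloor(X_t-\theta+\Delta)/v\rfloor+1}\Bigr].$$

Then $\chi_b\le Y(0)$, $Y(t)\le\chi_{X_t+D}$, and $Y(t+1)=\Phi(Y(t),X_{t+1}-\theta)$. We need to check the step in (5) only while $X_t+D\le R$, because afterwards the upper bound is trivial.

Let $G(x)=\int_0^x(1-\gamma)^{\lfloor x'/v\rfloor}dx'$, with $0^0=1$. We have $G(nv)=\lambda[1-(1-\gamma)^n]$, so $G\le\lambda$ and $G'\ge1-G/\lambda$. Hence $G(x)\ge\lambda(1-e^{-x/\lambda})$. Integrating $Y(t)$ gives

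$$E(Y(t))=X_t-\frac{1-\gamma}2\int G(2\Delta)\,d\mu\le X_{t+1}-\frac v2-F(\lambda).$$

Write $x=X_{t+1}-\theta$. Since $\|Y(t)-\chi_{X_t}\|\le2\overline\Delta$, we have $\|Y(t)-\chi_\theta\|\le2\overline\Delta+v+|x|$. Equation (9), the hypothesis on $F(\lambda)$ and $\varepsilon\le1/2$ now give

$$J^\varepsilon(\theta)\le x+\varepsilon\,(|x|-D).$$

For $|x|\le D$ the drive is at most $x$. For $x<-D$ it is below $-D$, so the next value is 0. For $x>D$ we have $Y(t+1)=1$. In all three cases $\Phi(Y(t),J^\varepsilon)\le Y(t+1)$. Rule (5) gives $y(t)\le\chi_{b+2D+vt}$, as required.

## Appendix B

Here we prove the Lemma. We begin with a count. Let $V$ be an $m$-dimensional space of bounded functions, let $0\le f_0\le f_1\le\dots\le f_n\le\Gamma$ belong to $V$, and let $\alpha,\delta>0$. Call step $k$ *large* if

$$\sup_i\frac{\alpha+f_{k+1}(i)}{\alpha+f_k(i)}\ge1+\delta .$$

We claim that the number of large steps is at most

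$$m\,\frac{\ln(1+\Gamma/\alpha)}{\ln(1+\delta)} . \qquad (21)$$

This is clear for $m=0$. Otherwise put $\varphi_k=f_{k+1}-f_k$ and define convex bodies in $V$ by

$$C_0=\{f\in V:\ |f|\le\alpha\},\qquad C_{k+1}=C_k+[-\varphi_k,\varphi_k].$$

Every $f\in C_k$ satisfies $|f|\le\alpha+f_k$. If both $f$ and $f+\ell\varphi_k$ lie in $C_k$, it follows that $|\ell|\varphi_k\le2(\alpha+f_k)$. At a large step this forces $|\ell|\le2/\delta$. So every chord of $C_k$ parallel to $\varphi_k$ has length at most $2/\delta$, in units of $\varphi_k$. Adding the segment lengthens each such chord by 2. By Fubini's theorem, the volume grows by a factor of at least $1+\delta$.

The volume does not decrease at the other steps. Also $C_n\subset(1+\Gamma/\alpha)C_0$, so the total growth is at most $(1+\Gamma/\alpha)^m$. This proves (21).

Now take $\alpha=\eta/2\varepsilon$ and $\delta=\gamma\varepsilon$. Put $s_0=0$ and $z_t=z(s_t)$, where $s_{t+1}$ is the largest $s\in[s_t,K]$ such that, for all $i$,

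$$A_i(z(s))\le(1+\delta)A_i(z_t),\qquad B_i(z_t)\le(1+\delta)B_i(z(s)). \qquad (22)$$

The patterns $P(z(s))$ and $Q(z(s))$ lie in the finite-dimensional spaces $V_\pm$, so their continuity in $s$ is uniform in $i$. Hence, if $s_{t+1}<K$, one of the two ratios in (22) has supremum $1+\delta$. Such a step is large either for the sequence $P(z_t)$ or for the sequence $Q(z_t)$ read backwards. Applying (21) to both sequences, over any finite stretch, shows that there are at most $T$ such steps. Thus $s_t=K$ for $t\ge t_0$.

It remains to prove (16). It holds at $t=0$, since $w_0=z_0$. Assume it at time $t$. Because $A_i$ and $B_i$ are affine, (22) gives

$$(1+\varepsilon)A_i(w_{t+1})\ge\bigl[1-\gamma+\gamma(1+\varepsilon)\bigr]A_i(z_t)=(1+\delta)A_i(z_t)\ge A_i(z_{t+1}),$$

$$(1-\varepsilon)B_i(w_{t+1})\le\bigl[1-\gamma+\gamma(1-\varepsilon)\bigr]B_i(z_t)=(1-\delta)B_i(z_t)\le B_i(z_{t+1}).$$

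This completes the proof.

The rank need only be approximate. Suppose that $|W_{ij}|\le M_{ij}\le(1+\varepsilon/3)|W_{ij}|$ for some matrix $M$ with $r$ channels. Apply the Lemma to $M$, with $\varepsilon/2$ and $\eta/2$. Since $(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$ and $(1-\varepsilon/2)/(1+\varepsilon/3)\ge1-\varepsilon$, we obtain (16) for $W$. Theorems 4 and 5 then hold with $T=r\ln(1+3\varepsilon\Gamma/\eta)/\ln(1+\gamma\varepsilon/2)$.
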